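# THE COST OF THE PARAMETRIC APPROACH TO FRACTIONAL LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dinkelbach's algorithm maximizes the profitability index of a location model by solving a sequence of ordinary location problems. We ask how long this sequence can be for $m$ clients and $p$ sites. For the uncapacitated model with nonnegative profits, the worst-case number of iterations is $kp-k^2/2+O(p\sqrt k)$, where $k=\min\{m,p\}$. It never exceeds $p(p-1)/2+7p$, however many clients there are. An arbitrarily small initial investment removes this ceiling. The number of iterations is then $O(mp)$, this order is attained for $27\le m\le 2^{p/2}$, and exponentially many clients can force $\Omega(2^p/\sqrt p)$ iterations. With optional service and expansion costs, the worst case lies between $mp-1$ and $8mp+7p$. For the two-echelon model with $q$ depots it is $O(mpq)$, and this order is attained for $27\le m\le 2^{q/2}$.

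*Key words:* discrete location, fractional programming, Dinkelbach's algorithm, worst-case analysis.

## 1. INTRODUCTION

The profitability index of a location decision is its profit divided by the investment it requires. The standard method for maximizing such a ratio is the algorithm of Dinkelbach (1967), each iteration of which solves a location problem with a linear objective. These subproblems are NP-hard in general. Barros, Frenk and Gromicho (1997) showed that they can sometimes be avoided: in the uncapacitated model with nonnegative profits, and in the model with optional service, some optimal solution opens a single facility. They also showed that negative profits or an initial investment destroy this property.

This suggests two questions. How many location problems does the parametric approach have to solve? And does the structure behind the one-facility property also limit an algorithm that makes no explicit use of it?

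The best bounds known to us are those for general linear 0–1 fractional programs, applied with $n=mp+p$ variables. Radzik (1992, 1998) proved that Dinkelbach's algorithm needs $O(n^2\log^2 n)$ iterations, and Wang *et al.* (2006) improved this to $O(n^2\log n)$. Dadush *et al.* (2023) obtained $O(n\log n)$ for a modified algorithm with look-ahead steps. All these bounds grow with the number of clients. Goemans *et al.* (2017) proved a bound quadratic in the size of the ground set for *minimizing* the ratio of a submodular function to a linear one. Location leads to *maximizing* such a ratio, for which no polynomial bound holds in general (Example 3.5).

For the basic model with nonnegative profits we find the worst case together with its leading constant. It grows with the number of clients until there are about as many clients as sites, and then stays at $p^2/2+O(p)$. The proof follows the overlap between the open facilities, and for $m<p$ it uses a rank argument from the theory of Gram matrices. With an initial investment or with negative profits, the worst case is $\Theta(mp)$ for $27\le m\le 2^{p/2}$. Thus both modifications, which destroy the one-facility property, also destroy every bound polynomial in $p$ alone.

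Section 2 develops the tools. Section 3 applies them to the one-level models, including the model with optional service and expansion costs, and Section 4 treats the two-echelon model.

All fixed costs are positive, and subproblems are assumed to be solved exactly with 0–1 assignments. Upper bounds hold for every starting solution and every way of breaking ties. Lower bounds use a chosen starting solution and data of widely different magnitudes, so they do not describe typical behaviour.

## 2. FRACTIONAL PROGRAMMING

Let $\chi$ be a finite set and let $a,b:\chi\to\mathbb R$ with $b>0$. We consider

$$\lambda_*:=\max_{x\in\chi}\frac{a(x)}{b(x)}\tag{$P$}$$

and the parametric problem

$$F(\lambda):=\max_{x\in\chi}\{a(x)-\lambda b(x)\}.\tag{$P_\lambda$}$$

The function $F$ is strictly decreasing and vanishes at $\lambda_*$. Dinkelbach's algorithm starts from some $x_0\in\chi$. For $t=1,2,\dots$ it sets $\lambda_t:=a(x_{t-1})/b(x_{t-1})$ and finds an optimal solution $x_t$ of $(P_{\lambda_t})$. It stops when $h_t:=F(\lambda_t)$ equals zero.

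The *number of iterations* $T$ is the number of indices with $h_t>0$, so that $T+1$ parametric problems are solved. In proving upper bounds we may assume $T\ge1$. Write $b_t:=b(x_t)$ and $\theta_t:=h_{t+1}/h_t$. The first lemma is well known; see Radzik (1998).

**Lemma 2.1.** *For $1\le t\le T$ we have $\lambda_{t+1}-\lambda_t=h_t/b_t$ and $\theta_t\le 1-b_{t+1}/b_t$. In particular, $h_1>\dots>h_T$ and $b_1>\dots>b_T$.*

*Proof.* The identity follows from $a(x_t)=\lambda_{t+1}b_t$. The inequality follows from $h_t\ge a(x_{t+1})-\lambda_tb_{t+1}=h_{t+1}+b_{t+1}h_t/b_t$. □

Radzik's analysis rests on the fact that subset sums cannot decrease geometrically for long. We need a version for nonnegative numbers that loses no constant factor. Call $v>0$ *covered* by the numbers $\beta_1,\dots,\beta_N\ge0$ if

$$v\le\sum_{k:\ \beta_k\le v}\beta_k .$$

Every positive subset sum of these numbers is covered by them.

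**Lemma 2.2.** *If $v_1>\dots>v_L>0$ are all covered by $\beta_1,\dots,\beta_N$, then $L\le N+\sum_{l=2}^L v_l/v_{l-1}$.*

*Proof.* With the convention $1/v_0:=0$,

$$\sum_{l=1}^L v_l\Big(\frac1{v_l}-\frac1{v_{l-1}}\Big)\le\sum_{k=1}^N\beta_k\sum_{l:\ v_l\ge\beta_k}\Big(\frac1{v_l}-\frac1{v_{l-1}}\Big)\le N,$$

because each inner sum telescopes. □

If every value of $b$ is a subset sum of $D$ fixed positive numbers, the two lemmas and $\theta_T=0$ give

$$\sum_{t=1}^T\theta_t\le D-1.\tag{1}$$

We now come to the main tool. Suppose that there are $D$ *items* $\sigma$ with weights $\varphi_\sigma>0$, that each $x\in\chi$ uses a set $E(x)$ of items, and that $b(x)=\sum_{\sigma\in E(x)}\varphi_\sigma$. We call numbers $r_\sigma$ *thresholds* if, for every $\lambda<\lambda_*$,

(a) optimal solutions of $(P_\lambda)$ use only items with $r_\sigma\ge\lambda$;

(b) $\varphi_\sigma(r_\sigma-\lambda)\le F(\lambda)$ for every item $\sigma$.

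In our applications the threshold of a site will be the best profitability index it can reach alone. Define the *overlap* of $x$ by

$$Q(x):=\sum_{\sigma\in E(x)}\varphi_\sigma r_\sigma-a(x).$$

The next result shows that the overlap falls steeply in all but $O(D)$ iterations.

**Proposition 2.3.** *If thresholds exist, then there are indices $1\le t_1<\dots<t_L\le T$ such that the numbers $v_l:=Q(x_{t_l})$ are positive and strictly decreasing, and*

$$T-L+\sum_{l=2}^L\frac{v_l}{v_{l-1}}\le 7D.\tag{2}$$

*Consequently, if the positive values among $Q(x_1),\dots,Q(x_T)$ are covered by one list of $N$ numbers, then $T\le N+7D$.*

*Proof.* Since $a(x_t)=\lambda_{t+1}b_t$, we have

$$Q_t:=Q(x_t)=\sum_{\sigma\in E(x_t)}\varphi_\sigma(r_\sigma-\lambda_{t+1}).\tag{3}$$

Call $t$ *regular* if $1\le t<T$, $\theta_t\le1/2$, and no threshold lies in $[\lambda_t,\lambda_{t+2})$. Each threshold lies in at most two of these intervals. Together with (1), this shows that at most $1+2(D-1)+2D\le4D$ of the indices $1,\dots,T$ are not regular.

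If $t$ is regular, then by (a) all items of $x_t$ have thresholds at least $\lambda_{t+2}$. Hence

$$Q_t\ge b_t(\lambda_{t+2}-\lambda_{t+1})=b_th_{t+1}/b_{t+1}\ge h_{t+1}>0.\tag{4}$$

We next show that

$$\sum_{t\text{ regular}}Q_t/h_t\le3D.\tag{5}$$

From one regular index to the next, $h_t$ is at least halved. Therefore

$$\sum_{t<s,\ t\text{ regular}}\frac1{h_t}\le\frac2{h_{s-1}}\qquad(2\le s\le T).\tag{6}$$

Fix an item $\sigma$ that is used at some regular index, and let $\tau$ be the last such index. For $t\le\tau$, property (b) at $\lambda_{\tau+1}$ and Lemma 2.1 give

$$\varphi_\sigma(r_\sigma-\lambda_{t+1})\le h_{\tau+1}+\varphi_\sigma\sum_{s=t+1}^{\tau}\frac{h_s}{b_s}.$$

Divide by $h_t$ and sum over the regular indices at which $\sigma$ is used. By (6) and Lemma 2.1, the result is at most

$$2\theta_\tau+2\varphi_\sigma\sum_{s=2}^{\tau}\frac{\theta_{s-1}}{b_s}\le1+2\varphi_\sigma\sum_{s=2}^{\tau}\Big(\frac1{b_s}-\frac1{b_{s-1}}\Big)\le1+\frac{2\varphi_\sigma}{b_\tau}\le3.$$

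Summing over the items and using (3) proves (5).

Let $t_1<\dots<t_L$ be the regular indices with $Q_t<h_t$. For two consecutive ones $t<t'$, (4) gives $Q_{t'}<h_{t'}\le h_{t+1}\le Q_t$, and so $Q_{t'}/Q_t\le Q_{t'}/h_{t'}$. Every other regular index contributes at least one to (5). This proves (2), and the last statement follows from Lemma 2.2. □

All our lower bounds come from the following construction. Keep $b$ fixed and let $a=b-w$, where $w$ depends on a parameter $\varepsilon\downarrow0$. We say that $x$ has *level* $0$ if $w(x)$ is bounded below by a positive constant, level $t\in\{1,2,\dots\}$ if $w(x)=(1+o(1))\varepsilon^t$, and level $\infty$ if $w(x)=0$.

**Lemma 2.4.** *Suppose that every solution has a level. Suppose also that, for $t=1,\dots,M$, the solution $\xi_t$ has level $t$ and is the unique maximizer of $b$ among the solutions of level at least $t$. Then, for small $\varepsilon$, the algorithm started from $\xi_1$ visits $\xi_2,\dots,\xi_M$.*

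*Proof.* Let $t<M$. The ratio of $\xi_t$ is $1-\delta$ with $\delta=w(\xi_t)/b(\xi_t)$. The next parametric objective, divided by $\delta$, equals $b(x)-w(x)/\delta$. Its limit is $-\infty$ if the level of $x$ is below $t$, is $b(x)-b(\xi_t)\le0$ if the level equals $t$, and is $b(x)>0$ otherwise. Hence $\xi_{t+1}$ is its unique maximizer for small $\varepsilon$. □

## 3. ONE-LEVEL FRACTIONAL LOCATION PROBLEMS

Let $I=\{1,\dots,m\}$ be the clients and $J=\{1,\dots,p\}$ the sites. Opening site $j$ costs $f_j>0$, and serving client $i$ from it earns $c_{ij}$. If every client must be served, a nonempty set $S$ of open sites has cost and profit

$$f(S):=\sum_{j\in S}f_j,\qquad g(S):=\sum_{i\in I}\max_{j\in S}c_{ij}.$$

The basic model is

$$\max_{\emptyset\ne S\subseteq J}\ \frac{g(S)}{f(S)}.\tag{FFL}$$

Assume first that all $c_{ij}\ge0$. Take the sites as items, with weights $f_j$, and let $r_j:=g(\{j\})/f_j$. Property (b) holds because $\{j\}$ is feasible. To verify (a), let $r_j<\lambda<\lambda_*$. The set $\{j\}$ has negative value in $(P_\lambda)$, while $F(\lambda)>0$. Removing $j$ from a larger set saves $\lambda f_j$ and loses at most $r_jf_j$. Thus no optimal set contains $j$.

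The numbers $r_j$ are therefore thresholds, and the overlap is

$$Q(S)=\sum_{i\in I}\Big(\sum_{j\in S}c_{ij}-\max_{j\in S}c_{ij}\Big).\tag{7}$$

**Proposition 3.1.** *If all $c_{ij}\ge0$, then $T\le\binom p2+7p$ for (FFL).*

*Proof.* The term of client $i$ in (7) is at least each of the numbers $\min\{c_{ij},c_{ij'}\}$ with $j<j'$ in $S$, and at most their sum. Summing over the clients, we obtain for $|S|\ge2$

$$\max_{j<j'\in S}Q(\{j,j'\})\le Q(S)\le\sum_{j<j'\in S}Q(\{j,j'\}).$$

Hence every positive overlap is covered by the $\binom p2$ overlaps of pairs, and Proposition 2.3 applies. □

Since (7) is a subset sum of the profits, we also have $T\le mp+7p$. When $m$ is a fixed fraction of $p$, neither bound has the right leading term. To find that term, consider

$$\mu_{jj'}:=\max_{i\in I}\min\{c_{ij},c_{ij'}\}\qquad(j<j').$$

The dimension count that ends the next proof is familiar from the rigidity approach to Gram matrix completion; see Singer and Cucuringu (2010).

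**Lemma 3.2.** *If $m\le p$, the numbers $\mu_{jj'}$ take at most $mp-\binom m2$ distinct values.*

*Proof.* Number the cells $(i,j)$ by $\pi(i,j)\in\{1,\dots,mp\}$ in order of nonincreasing profit. For a pair $j<j'$, let $i^*$ be the client minimizing $\max\{\pi(i,j),\pi(i,j')\}$. Call the later of the cells $(i^*,j)$ and $(i^*,j')$ the *pivot* of the pair. Its profit is $\mu_{jj'}$. Choose one pair for each distinct value of $\mu$. The chosen pairs have distinct pivots.

Given an $m\times p$ matrix $V$, associate with each chosen pair the following linear form on $m\times p$ matrices $X$:

$$\Phi_{jj'}(X):=(V^\top X+X^\top V)_{jj'}=\sum_{i\in I}(V_{ij}X_{ij'}+V_{ij'}X_{ij}).$$

Take $V_{ij}=\varepsilon^{2^{\pi(i,j)}}$ and substitute $X_{ij}=V_{ij}Y_{ij}$. The form becomes $\sum_iV_{ij}V_{ij'}(Y_{ij}+Y_{ij'})$. The exponent $2^{\pi(i,j)}+2^{\pi(i,j')}$ has its unique minimum at $i=i^*$. After division by $V_{i^*j}V_{i^*j'}$, the form therefore tends to $Y_{i^*j}+Y_{i^*j'}$ as $\varepsilon\downarrow0$.

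These limits are linearly independent, because their last variables in the order $\pi$ are the distinct pivots. Hence the forms $\Phi_{jj'}$ are independent for some $V$. They remain so under small perturbations, so we may assume that $V$ has rank $m$.

All the forms vanish on the matrices $X=AV$ with $A$ skew-symmetric. Since $V$ has rank $m$, these matrices form a space of dimension $\binom m2$. The number of forms is thus at most $mp-\binom m2$. □

**Proposition 3.3.** *If all $c_{ij}\ge0$ and $m\le p$, then $T\le mp-\binom m2+7p+8p\sqrt m$ for (FFL).*

*Proof.* Take $v_1,\dots,v_L$ from Proposition 2.3, and put $v_{L+1}:=0$ and $\omega:=1+\sqrt m$. By (7), $v_l$ is the sum of the profits at the open sites that remain after one largest profit of each client is deleted. The largest remaining profit is the maximum of $\mu_{jj'}$ over the open pairs. We divide the indices $l$ into three classes.

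In the first class, this largest profit exceeds $v_{l+1}$, and so lies in $(v_{l+1},v_l]$. These intervals are disjoint. By Lemma 3.2, the class has at most $mp-\binom m2$ members.

The second class consists of the other indices with $v_{l+1}/v_l>1/\omega$. It has at most $\omega\sum_lv_{l+1}/v_l$ members.

Each remaining index satisfies $v_l\ge\omega v_{l+1}$ and

$$1\le\sum_{(i,j):\ c_{ij}\le v_{l+1}}c_{ij}/v_l.\tag{8}$$

Fix a cell $(i,j)$, and list from last to first the indices of this class for which it appears in (8). Their values $v_l$ are at least $\omega c_{ij},\omega^2c_{ij},\dots$, so the cell contributes at most $1/(\omega-1)$ in total. The third class thus has at most $mp/(\omega-1)=p\sqrt m$ members.

By (2), $T-L$ and the size of the second class add up to at most $7p\omega$. The bound follows. □

Both propositions are sharp up to their error terms.

**Theorem 3.4.** *Let $T(m,p)$ be the largest number of iterations for (FFL) with nonnegative profits, and let $k=\min\{m,p\}$. Then*

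$$(k-1)p-\binom k2\le T(m,p)\le kp-\binom k2+7p+8p\sqrt k.$$

*Moreover, $\binom p2\le T(m,p)\le\binom p2+7p$ whenever $m\ge p$.*

*Proof.* The upper bounds follow from Propositions 3.1 and 3.3. For the lower bound we may assume $k\ge2$.

Choose $2>f_1>\dots>f_p>1$. There are $M=(k-1)p-\binom k2$ pairs $(i,j)$ with $1\le i<k$ and $i<j\le p$. Number them by $t(i,j)\in\{1,\dots,M\}$, first by decreasing $i$ and then by increasing $j$, and give them the profits $c_{ij}=\varepsilon^{t(i,j)}$. For each site $j$, choose the profit of client $\min\{j,k\}$ at $j$ so that $g(\{j\})=f_j$. This profit is $f_j-o(1)$. All other profits are zero.

Now $w=f-g$ equals the overlap (7). Singletons have level $\infty$. A set with two sites in $\{k,\dots,p\}$ has level $0$, because of client $k$. In any other set, let $i<j$ be the two largest elements, so that $i<k$. Clients above $i$ contribute nothing to (7), client $i$ contributes $\varepsilon^{t(i,j)}$, and clients below $i$ contribute only higher powers of $\varepsilon$. The set therefore has level $t(i,j)$.

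Let $\xi_{t(i,j)}:=\{1,\dots,i\}\cup\{j\}$, and consider a different set of level at least $t(i,j)$. If its second largest element is $i$, then its largest is at least $j$, and it costs less than $\xi_{t(i,j)}$. Otherwise it contains at most one site outside $\{1,\dots,i-1\}$, and it again costs less, since $f_i+f_j>2$.

By Lemma 2.4 the algorithm passes from $\xi_1$ to $\xi_M$ in $M-1$ iterations. It needs at least one more, because $\xi_M$ has ratio below one and singletons have ratio one. □

The one-facility property requires only that $g$ be subadditive. Theorem 3.4 depends on more of the location structure, and even submodularity is not enough.

**Example 3.5.** Let $f_j=2^j$, number the nonempty sets $R\subseteq J$ by $t(R)$ in order of decreasing cost, and replace the profit function by

$$g(S)=f(S)-\sum_{\emptyset\ne R\subseteq S}\varepsilon^{t(R)}.$$

For small $\varepsilon$ this function is nondecreasing and submodular with $g(\emptyset)=0$, so some singleton is optimal. However, each set $S$ has level $t(S)$. By Lemma 2.4, the algorithm started from $J$ passes through all $2^p-1$ nonempty sets.

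We now allow profits of either sign and an initial investment $c\ge0$:

$$\max_{\emptyset\ne S\subseteq J}\ \frac{g(S)}{c+f(S)}.\tag{FFLc}$$

Single sites no longer provide thresholds, and we use a counting argument instead. It is in the spirit of Goemans' lemma on geometrically decreasing sums (see Radzik, 1998) and of the classical pigeonhole bound for sets with distinct subset sums. We state it in a form that will also serve in Section 4.

**Lemma 3.6.** *Let $m,P$ be positive integers, let $\chi\subseteq\{0,1\}^{3mP}$, and let $a,b$ be affine. Suppose that the values of $b$ are subset sums of at most $2P$ fixed positive numbers, and that $x_t$ has at most $3m$ ones for $3\le t\le T$. Then $T=O(mP)$.*

*Proof.* Put $\omega:=m+1$ and $n:=3mP$. Consider the indices $3\le t\le T-2$ with $\theta_{t+1}\le1/\omega$, and let $R$ be their larger parity class. By (1), $T\le2|R|+2P\omega+4$. We claim that the $\omega^{|R|}$ vectors

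$$\sum_{t\in R}\alpha_t(x_t-x_{t+1}),\qquad\alpha_t\in\{0,\dots,\omega-1\},\tag{9}$$

are distinct.

Suppose that two choices of coefficients first differ at $t$, and let $\ell:=a-\lambda_{t+2}b$. Then $\ell(x_{t+1})=0$ and $\ell(x_t)=-b_th_{t+1}/b_{t+1}\le-h_{t+1}$. For $t+2\le s<T$, the optimality of $x_s$ at $\lambda_s$ gives

$$\ell(x_s)-\ell(x_{s+1})\ge(\lambda_s-\lambda_{t+2})(b_s-b_{s+1})\ge0.$$

These differences add up to $h_{t+2}-\ell(x_T)\le h_{t+2}$. Since $t+1\notin R$, the values of the linear part of $\ell$ on the two vectors differ by at least $h_{t+1}-(\omega-1)h_{t+2}>0$. This proves the claim.

Each vector (9) is the difference of two nonnegative integer vectors with coordinate sums at most $3m\omega|R|$. Writing $|R|=\gamma n$, we obtain

$$\omega^{\gamma n}\le\binom{n+3m\omega\gamma n}{n}^2\le\big(\mathrm e\,\omega^2(1+3\gamma)\big)^{2n}.$$

Thus $\omega^{\gamma-4}\le \mathrm e^2(1+3\gamma)^2$. As $\omega\ge2$, this bounds $\gamma$ by an absolute constant. □

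The next construction shows that the dependence on $m$ is real, however small the initial investment.

**Proposition 3.7.** *Let $6\le n<p$, $\nu=\lfloor n/2\rfloor$, $B=\binom n\nu$, $f_j=2^j$ and $0<c\le1$. There are nonnegative profits for $B+n+1$ clients such that (FFLc) takes at least $B(p-n)-1$ iterations from a suitable start.*

*Proof.* Call the first $n$ sites *code sites* and the others *selectors*. Consider the $B(p-n)$ sets $K\cup\{j\}$, where $K$ consists of $\nu$ code sites and $j$ is a selector. Number them by $t(K,j)$ in order of decreasing cost. Put $\eta:=c/(2(B-\nu))$ and introduce the following clients, whose unspecified profits are zero:

- For each code site $j$, one client earns $f_j-2\eta$ at $j$.
- One client earns $f_j+\eta$ at each selector $j$.
- For each set $K$ of $\nu$ code sites, one client earns $2\eta$ at the code sites outside $K$, and $\eta-\varepsilon^{t(K,j)}$ at each selector $j$.

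Let $w=c+f-g$. If $S$ consists of a set $C$ of code sites and one selector $j$, then

$$w(S)=\eta(2|C|-2\nu-1)+\sum_{K\supseteq C}\big(\eta+\varepsilon^{t(K,j)}\big).$$

For $|C|=\nu$ this equals $\varepsilon^{t(C,j)}$, and for $|C|>\nu$ it is at least $\eta$. For $|C|=\nu-s$ with $s\ge1$, the sum has $\binom{n-\nu+s}{s}\ge\binom{3+s}{3}\ge2s+2$ terms, so again $w(S)\ge\eta$.

If $S$ has no selector, adding one lowers $w$ by at least $\eta$, so $w(S)\ge\eta$. If $S$ has several selectors, removing all but the most expensive saves at least $2$ and loses at most $B\varepsilon$, so $w(S)\ge2-B\varepsilon$.

Hence $K\cup\{j\}$ has level $t(K,j)$ and every other set has level $0$. Lemma 2.4 completes the proof. □

**Theorem 3.8.** *For (FFLc) with arbitrary profits and $c\ge0$, we have $T=O(mp)$ and $T<2^p$. For $27\le m\le2^{p/2}$ the worst case is $\Theta(mp)$, and for unrestricted $m$ it is $\Omega(2^p/\sqrt p)$. Both lower bounds hold in each of the following cases:*

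*(i) all profits are nonnegative, and $c>0$ is arbitrarily small relative to the fixed costs;*

*(ii) $c=0$, and only one client has negative profits.*

*Proof.* The investments $b_1,\dots,b_T$ are distinct, so $T<2^p$.

For $\lambda<0$, an optimal solution of $(P_\lambda)$ opens every site. Hence at most one $t\le T$ has $\lambda_t<0$, and $\lambda_t>0$ for $3\le t\le T$. At such a parameter every open site serves a client, so the vector of opening and assignment variables has at most $2m$ ones. After padding with zero coordinates, Lemma 3.6 applies with $P=p$.

For (i), let $27\le m\le2^{p/2}$ and take the largest $n\ge6$ with $B+n+1\le m$. Maximality gives $m<2B+n+2\le3B$. Since $B\ge2^{2n/3}$ for $n\ge6$, we also have $n\le3p/4$. After adding clients with zero profits, Proposition 3.7 gives at least $mp/12-1$ iterations. For unrestricted $m$, take $n=p-1$.

For (ii), use the same instances, remove the initial investment, and subtract $c$ from all profits of one client. This changes neither $w$ nor the order of the investments, so Lemma 2.4 still applies. □

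We turn to the other one-level model that Barros *et al.* (1997) solve with a single facility. Service is now optional, and serving client $i$ from site $j$ adds an expansion cost $e_jd_i\ge0$ to the investment:

$$\max\ \frac{\sum_{i,j}c_{ij}x_{ij}}{\sum_jf_jy_j+\sum_{i,j}e_jd_ix_{ij}}\tag{FRFLO}$$

subject to $\sum_jx_{ij}\le1$, $x_{ij}\le y_j$, $\sum_jy_j\ge1$ and $x_{ij},y_j\in\{0,1\}$. Thresholds exist again, but the assignments must now be counted as items.

**Theorem 3.9.** *For (FRFLO) with arbitrary profits, the largest number of iterations lies between $mp-1$ and $8mp+7p$.*

*Proof.* The best value in $(P_\lambda)$ with only site $j$ open is

$$G_j(\lambda):=\sum_{i\in I}(c_{ij}-\lambda e_jd_i)^+-\lambda f_j\le F(\lambda).$$

This function is strictly decreasing and has a unique root $r_j$. The items are the sites, with weights $f_j$ and thresholds $r_j$, and the assignments $(i,j)$ with $e_jd_i>0$, with weights $e_jd_i$ and thresholds $\min\{r_j,\,c_{ij}/(e_jd_i)\}$.

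Let $\lambda<\lambda_*$. In an optimal solution of $(P_\lambda)$, every assignment used satisfies $c_{ij}\ge\lambda e_jd_i$. Every open site, together with its clients, contributes a nonnegative amount: a sole open site contributes $F(\lambda)>0$, and any other may be closed. Hence $G_j(\lambda)\ge0$ for every open site, which proves (a).

Next let $\sigma$ be an item at site $j$. To the left of $r_\sigma$, the function $G_j$ has slope at most $-\varphi_\sigma$, and $G_j(r_\sigma)\ge0$. Thus $\varphi_\sigma(r_\sigma-\lambda)\le G_j(\lambda)\le F(\lambda)$ for $\lambda\le r_\sigma$. For $r_\sigma<\lambda<\lambda_*$ the inequality in (b) is trivial.

Put $\beta_{ij}:=(c_{ij}-r_je_jd_i)^+$, so that $r_jf_j=\sum_i\beta_{ij}$. An assignment used by one of the iterates $x_1,\dots,x_T$ contributes $-\beta_{ij}$ to its overlap. This also holds when $e_jd_i=0$, since then $c_{ij}\ge0$. The overlap of such an iterate is therefore

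$$\sum_{i,j}\beta_{ij}(y_j-x_{ij}),$$

which is a subset sum of $mp$ fixed nonnegative numbers. Proposition 2.3 gives $T\le mp+7(mp+p)$.

For the lower bound, take $e_j=1$, $f_j=m(p-j+1)$, $d_m=0$, and $d_i=1$ for $i<m$. With $t(i,j):=(j-1)m+i$, let

$$c_{ij}=1-\varepsilon^{t(i,j)}\quad(i<m),\qquad c_{mj}=f_j-\varepsilon^{t(m,j)}.$$

A solution that opens only $j$ and serves client $m$ has level $t(i,j)$, where $i$ is the first client it serves. Every other solution has $w\ge m$, and so has level $0$. Among the solutions of level at least $t(i,j)$, the investment is uniquely maximized by serving $i,\dots,m$ from $j$. Lemma 2.4 gives $mp-1$ iterations. □

Barros *et al.* (1997) also consider expansion costs with compulsory service. When all $e_j$ are equal, these costs amount to an initial investment, so the lower bounds of Theorem 3.8 apply. We have not determined the exact order for that variant.

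## 4. TWO-LEVEL FRACTIONAL LOCATION PROBLEMS

In the two-echelon model there are $p$ facility sites and $q$ depots. Opening facility $j$ costs $f_j>0$, and operating it with depot $k$ costs a further $F_{jk}>0$. Every client is served by one operating pair $(j,k)$ and earns $c_{ijk}$. Let $S$ be the set of open facilities and $W$ a nonempty set of operating pairs whose facilities belong to $S$. The problem is

$$\max_{S,W}\ \frac{\sum_{i\in I}\max_{(j,k)\in W}c_{ijk}}{\sum_{j\in S}f_j+\sum_{(j,k)\in W}F_{jk}}.\tag{F2EL}$$

For nonnegative profits, Barros *et al.* (1997) prove that one open facility suffices. Nevertheless, no bound polynomial in $p$ and $q$ alone is possible, because the cost of a facility acts as an initial investment for its depots.

**Theorem 4.1.** *For (F2EL) with arbitrary profits, $T=O(mpq)$. For $27\le m\le2^{q/2}$ this order is attained, even with nonnegative profits.*

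*Proof.* The investment is a subset sum of $pq+p\le2pq$ positive numbers. As in Theorem 3.8, $\lambda_t>0$ for $3\le t\le T$. These iterates have no idle facility or pair, so their vectors of opening, operating and assignment variables have at most $3m$ ones. Lemma 3.6 applies with $P=pq$.

For the lower bound, choose $n$ as in Theorem 3.8, with $q$ in place of $p$, and let $f_j=c=1$ for all $j$. Give each facility a copy of the instance of Proposition 3.7. In copy $j$ the depots play the role of the sites, with costs $F_{jk}=2^{(j-1)q+k}$. All copies share the same clients. Choose the exponents of $\varepsilon$ by numbering the $pB(q-n)$ distinguished solutions of all the copies together, in order of decreasing investment.

For solutions with one open facility, the levels are found exactly as in Proposition 3.7. Any solution earns at most $\sum_{(j,k)\in W}F_{jk}+(2B+1)\eta$. If it opens two or more facilities, then

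$$w\ge2c-(2B+1)\eta=(2B-4\nu-1)\eta\ge\eta,$$

so it has level $0$. By Lemma 2.4, the algorithm needs at least $pB(q-n)-1\ge mpq/12-1$ iterations. □

For nonnegative profits, (F2EL) decomposes into $p$ instances of (FFLc) with $q$ sites each. By Theorem 3.8, solving these separately also takes $\Theta(mpq)$ iterations in the worst case when $27\le m\le2^{q/2}$. In this range the decomposition makes the parametric problems smaller, but leaves the order of their worst-case number unchanged.
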